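# Extended Stochastic Complexity of Arbitrary Regression Classes for Losses With Concave Derivative

Claude

*Autonomous unpublished manuscript*

***Abstract*—For regression with a fixed design and an even convex loss function whose derivative is concave on the positive axis, the min-max excess of the extended stochastic complexity over the minimized loss is determined within universal constants, for every model class and every sample size. The prior may give weight to predictors outside the class, and a two-part code attains the same order. Among these loss functions, the excess has the order of the corresponding term in the loss complexity for all classes if and only if the loss has bounded curvature. For the α-loss functions with $1<\alpha\le2$ it is given, within constants depending on α, by a generic chaining functional in the $\ell_\alpha$ metric. For $1\le\alpha<2$ the ratio of the two terms can grow as a power of the sample size.**

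***Index Terms*—α-loss functions, extended stochastic complexity, generic chaining, loss complexity, two-part codes.**

## I. Introduction

Rissanen [10] assigned to a loss function δ and a class of predictors $h(\boldsymbol x;\theta)$ the *loss complexity*

$$\min_\theta\sum_{t=1}^n\delta(y_t,h(\boldsymbol x_t;\theta))+\frac1\lambda\ln C \tag{1}$$

where $C$ normalizes the maximized likelihood [11] of the densities proportional to $e^{-\lambda\delta}$. He interpreted $\ln C$ as a code length for optimally quantized parameters. He also remarked that, for parametric classes and long strings, (1) is close to Yamanishi's *extended stochastic complexity* [16]

$$-\frac1\lambda\ln\int e^{-\lambda\sum_t\delta(y_t,h(\boldsymbol x_t;\theta))}\,\pi(d\theta) \tag{2}$$

which is the mixture underlying Vovk's aggregating strategy [15]. The first quantity gives lower bounds for prediction, and the second gives algorithms. We ask whether they measure the same thing when the class and the data are arbitrary, and, if they do not, what the mixture measures.

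For general classes, $\ln C$ has been bounded by chaining [2], [8], and for the quadratic loss Mourtada [7] characterized it within constants. Mixtures have been analyzed for particular classes. Takeuchi and Barron [13] showed for smooth parametric families that the optimal prior may have to leave the family, and Miyaguchi and Yamanishi [6] treated smooth losses on $\ell_1$-balls.

We determine, within universal constants, the worst case excess of (2) over the minimized loss for the best prior on all predictors. The result holds for every class with a fixed design, every $n$, and every even convex loss whose derivative is concave on the positive axis. The excess is a weighted sum of the lengths needed to describe a model at successive resolutions. The errors in these descriptions are measured by a second loss function derived from the first.

Within this family of losses, (1) and (2) have excesses of the same order for all classes exactly when the curvature of the loss is bounded. This includes the quadratic and Huber losses and excludes every α-loss with $1\le\alpha<2$. For Lipschitz regression functions and the absolute loss, for instance, $\ln C=O(n^{1/3})$, while every mixture has a worst case excess of order at least $n^{1/2}$. As a by-product we obtain a convex hull inequality for the generic chaining functional in $\ell_\alpha$, $1<\alpha\le2$. No attempt is made to optimize the constants.

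## II. Complexities Induced by Convex Loss Functions

We absorb λ into the loss and write $\lambda\delta(y,\hat y)=\rho(y-\hat y)$. Call ρ *admissible* if it is even, convex, zero at the origin but not identically zero, and has a concave derivative on $(0,\infty)$. Then $\rho'$ is positive and subadditive there, and $\rho'(x)/x$ is nonincreasing. We put $\rho'(0)=0$. Examples are $\lambda|x|^\alpha$ for $1\le\alpha\le2$, $\ln\cosh x$, and Huber's functions

$$H_s(x)=\int_0^{|x|}\min(u,s)\,du .$$

The second loss function is

$$\chi(x)=x\rho'(x)-\rho(x). \tag{3}$$

For vectors, ρ and χ denote the sums over the components.

With the design fixed, a model class is a nonempty set $A\subset R^n$ of prediction vectors $a=(h(\boldsymbol x_t;\theta))_{t\le n}$. The minimized loss is $L(y)=\inf_{a\in A}\rho(y-a)$. A *code* is a function $\ell\colon R^n\to[0,\infty]$ with $0<\sum_be^{-\ell(b)}\le1$. Whenever a construction gives a point several lengths, we keep the shortest. With $Z=\int_R e^{-\rho}$, define

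$$C(A)=Z^{-n}\int e^{-L(y)}\,dy$$

$$M(A)=\inf_\pi\sup_y\Big[-\ln\int e^{-\rho(y-b)}\pi(db)-L(y)\Big]$$

$$T(A)=\inf_\ell\sup_y\Big[\min_b\{\ell(b)+\rho(y-b)\}-L(y)\Big].$$

Here $y$ ranges over $R^n$, and π over the probability measures on $R^n$. In [10], the integral for $C$ is restricted to data with an interior parameter estimate, a restriction that has no counterpart for a general class.

We call $M$ the *mixture complexity* and $T$ the *two-part complexity*. Thus $M/\lambda$ is the min-max excess of (2). Integrating a mixture over $y$, and taking π proportional to $e^{-\ell}$, we get

$$0\le\ln C(A)\le M(A)\le T(A). \tag{4}$$

Lower bounds for $M$ hold all the more for priors confined to $A$.

The letter $K$ denotes a positive constant that may change between occurrences. It is universal unless it carries a subscript.

*Lemma 1:* Let ρ be admissible.

1) Each $f\in\{\rho,\chi\}$ is nondecreasing on $[0,\infty)$, satisfies $f(tx)\le t^2f(x)$ for $t\ge1$, and satisfies $f(x+x')\le2f(x)+2f(x')$.

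2) We have $\rho(2x)/2\le\rho(x)+\chi(x)$, and $\tau=\chi/\rho'$ is nondecreasing on $(0,\infty)$.

3) If $u$ is a subgradient of ρ at $y$, then for all real $b$

$$ub-2\rho(b)\le\rho(y)-\rho(y-b)\le\min\{ub,\;2(ub)_+-\rho(b)\}. \tag{5}$$

*Proof:* For $x>0$ we have $\chi(x)=\int_0^xu\rho''(u)\,du$, where $\rho''$ is nonnegative and nonincreasing. Together with $\rho'(tx)\le t\rho'(x)$, this gives the first two claims of 1). They make $\sqrt f$ subadditive, which gives the third.

For 2), the derivative of $\rho(tx)/t$ in $t\ge1$ is $\chi(tx)/t^2\le\chi(x)$, and $\tau'=\rho\rho''/(\rho')^2\ge0$ almost everywhere.

In 3), the case $y=0$ follows from $|ub|\le\rho(b)$, so let $y>0$. The left inequality follows by integrating $|\rho'(y-t)-\rho'(y)|\le2\rho'(|t|)$. The upper bound $ub$ is convexity. For $b\le0$ the other upper bound is the superadditivity of ρ on $[0,\infty)$. For $b>0$

$$\rho(y)+\rho(b)-\rho(y-b)\le2\min(y,b)\,\rho'(\max(y,b))\le2b\rho'(y). \qquad\square$$

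## III. Mixture Complexity

Given codes $\ell_0,\ell_1,\ldots$, define the description lengths of a model $a$ at successive resolutions by

$$D_0(a)=\min_b\{\ell_0(b)+\rho(a-b)\}$$

$$D_j(a)=\min_b\{\ell_j(b)+\chi(2^j(a-b))\},\qquad j\ge1.$$

The minima exist because only finitely many points have length below a given bound. Put

$$\Gamma(A)=\inf_{\ell_0,\ell_1,\ldots}\ \sup_{a\in A}\ \sum_{j\ge0}2^{-j}D_j(a). \tag{6}$$

This quantity refers only to the geometry of the class and involves no data. Our main result is that it determines both complexities.

*Theorem 1:* There is a universal constant $K$ such that, for every admissible ρ, every $n$, and every nonempty $A\subset R^n$,

$$K^{-1}(1+\Gamma(A))\le1+M(A)\le1+T(A)\le K(1+\Gamma(A)). \tag{7}$$

The first inequality is proved in Appendix A. The difficulty in the last one is that χ may be much smaller than ρ, so that jumping from one description of $a$ to the next may cost too much. We therefore limit the steps. Define an odd function $v$ by $v(0)=0$ and, for $d>0$,

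$$v(d)=\begin{cases}8\tau(d),&\text{if }32\tau(d)<d\\ d,&\text{otherwise.}\end{cases}$$

*Lemma 2:* For all real $w$ and $d$, with $v=v(d)$,

$$\tfrac12\rho(2(w-v))+\tfrac14\rho(v)\le\rho(w)+1025\,\chi(w-d). \tag{8}$$

*Proof:* By Lemma 1, the left-hand side is at most $\rho(w-v)+\chi(w-v)+\rho(v)/4$. This settles $d=0$, and by symmetry we may take $d>0$. Put $e=w-d$, and note that $0\le v\le\min(d,32\tau(d))$.

Suppose $|e|\ge d/4$, and put $x=5|e|$. Then $d$, $|w|$, and $|w-v|$ are at most $x$. Both $\rho(w-v)-\rho(w)$ and $\rho(v)$ are therefore at most $v\rho'(x)\le32\chi(x)$. The excess over $\rho(w)$ is at most $41\chi(x)\le1025\chi(e)$.

Suppose $|e|<d/4$ and $v=d$. Then $w-v=e$, and the claim follows from $\rho(e)\le\rho(w)/3$ and $\rho(d)\le16\rho(w)/9$.

Finally, suppose $|e|<d/4$ and $v=8\tau(d)<d/4$. Then $d/2<w-v\le w<5d/4$, so that

$$\rho(w)-\rho(w-v)\ge v\rho'(d)/2=4\chi(d).$$

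This covers $\chi(w-v)\le25\chi(d)/16$ together with $\rho(v)/4\le2\chi(d)$. □

*Proof of the last inequality in (7):* Take codes for which the sum in (6) is at most $S$ for all $a\in A$. For any sequence $b_0,b_1,\ldots$ of their codewords, put $x_0=b_0$ and

$$h_j=v(2^j(b_j-x_{j-1})),\qquad x_j=x_{j-1}+2^{-j}h_j,\qquad j\ge1$$

with $v$ applied componentwise. The point $b_0+h_j$ depends only on $b_0,\ldots,b_j$. Giving it the length $j+\sum_{i\le j}\ell_i(b_i)$ defines a code ℓ.

Fix $a\in A$, and let $b_j$ attain $D_j(a)$. Then

$$\sum_{j\ge1}2^{-j}\ell(b_0+h_j)\le2+2S. \tag{9}$$

Put $P_j=2^{-j-1}\rho(2^{j+1}(a-x_j))$. Lemma 2, applied to the components of $w=2^j(a-x_{j-1})$ and $d=2^j(b_j-x_{j-1})$, gives

$$P_j+2^{-j-2}\rho(h_j)\le P_{j-1}+1025\cdot2^{-j}D_j(a).$$

Since $P_0\le2D_0(a)$, for every $J$

$$P_J+\sum_{j=1}^J2^{-j}\rho(h_j)\le KS. \tag{10}$$

Now fix $y$. Write $\Lambda=\min_b\{\ell(b)+\rho(y-b)\}$, $r=y-b_0$, and $u_t=\rho'(r_t)$. By (5)

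$$\Lambda-\rho(r)\le\ell(b_0+h_j)+2\rho(h_j)-\langle u,h_j\rangle .$$

Multiply by $2^{-j}$, sum, and use (9) and (10) to get

$$(1-2^{-J})(\Lambda-\rho(r))\le K(1+S)-\langle u,a-b_0\rangle+\langle u,a-x_J\rangle .$$

Convexity gives $\langle u,z\rangle\le\rho(z)+\chi(r)$ for all $z$. With $z=2^{J+1}(a-x_J)$, the last term is thus at most $P_J+2^{-J-1}\chi(r)$. Letting $J\to\infty$, we obtain

$$\Lambda\le\rho(r)-\langle u,a-b_0\rangle+K(1+S). \tag{11}$$

By convexity, the right-hand side is at most $\rho(y-a)+K(1+S)$. □

*Remarks:* The codewords $b_0+h_j$ are magnified increments of a chain, and in general they lie outside $A$. Normalized increments of this kind appear in Talagrand's convex hull description of Gaussian processes [14], and their averaging resembles the randomized telescoping of [9]. Chaining is expressed by code lengths in [3]. For Huber's loss, χ is a truncated square, and (6) is related to the functionals used for Bernoulli processes [1], [5].

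We next compare $M$ and $T$ with $\ln C$. The largest curvature of an admissible loss is

$$\kappa=\lim_{x\downarrow0}\rho'(x)/x\in(0,\infty].$$

*Theorem 2:* Let ρ be admissible. If $\kappa<\infty$, then for all $n$ and all nonempty $A\subset R^n$

$$\ln C(A)\le M(A)\le T(A)\le K_\rho(1+\ln C(A)). \tag{12}$$

If $\kappa=\infty$, there is a sequence of linear regression classes, with a growing number of parameters, along which $\ln C$ is bounded and $M\to\infty$. For $\rho(x)=\lambda|x|^\alpha$ with $1\le\alpha<2$, this sequence satisfies $M\ge K_\rho^{-1}n^{(2-\alpha)/(2+\alpha)}$.

*Proof:* The inequality (12) is proved in Appendix B. For the rest, suppose first that a class $A$ contains all the vectors $\pm f_1\pm\cdots\pm f_k$, where the $f_i$ have disjoint supports and $\rho(f_i)\ge1$. Let $y$ be uniform on these vectors, so that $L(y)=0$. For every $b$ and $i$, convexity shows that one of the two signs makes the loss on the support of $f_i$ at least 1. Hence $Ee^{-\rho(y-b)}\le((1+e^{-1})/2)^k$, and integration over any prior gives

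$$M(A)\ge k/3. \tag{13}$$

Let $n=kN$, and define ε by $N\rho(\epsilon)=1$. Let $A$ consist of the vectors that are constant on each of $k$ blocks of length $N$, with values in $[-\epsilon,\epsilon]$. Then (13) applies.

On one block, the densities $p_\theta(y)=Z^{-N}e^{-\sum_t\rho(y_t-\theta)}$ satisfy

$$\max_\theta p_\theta\le p_{-\epsilon}+\int_{-\epsilon}^{\epsilon}|\partial p_\theta/\partial\theta|\,d\theta .$$

The Fisher information $I=Z^{-1}\int(\rho')^2e^{-\rho}$ is finite. Integration over $y$ and the Schwarz inequality give $\ln C(A)\le2k\epsilon\sqrt{NI}$.

If $\kappa=\infty$, then $\epsilon\sqrt N=\epsilon/\sqrt{\rho(\epsilon)}\to0$ as $N\to\infty$. Take $k=\lfloor1/(\epsilon\sqrt N)\rfloor$. For the α-loss, $k$ has the order $N^{1/\alpha-1/2}$, which is that of $n^{(2-\alpha)/(2+\alpha)}$. □

Within constants, then, $\ln C$ can be realized for every class as the cost of encoding a predictor exactly when $\kappa<\infty$.

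## IV. α-Loss Functions

For $\rho(x)=\lambda|x|^\alpha$ we have $\chi=(\alpha-1)\rho$, and (6) depends only on the $\ell_\alpha$ distance, which we write as dist. For $\alpha>1$ put $\beta=\alpha/(\alpha-1)$ and

$$\gamma_{\beta,k}(A)=\inf\ \sup_{a\in A}\ \sum_{i\ge k}2^{i/\beta}\operatorname{dist}(a,S_i)$$

where the infimum is over sets $S_i\subset R^n$ with $|S_i|\le2^{2^i}$. Talagrand's functional $\gamma_\beta(A)$ is the case $k=0$ with the added requirement $|S_0|=1$, [14]. Let $N(A,r)$ be the least number of balls of radius $r$ that cover $A$.

*Theorem 3:* Let $\rho(x)=\lambda|x|^\alpha$ with $\lambda>0$ and $1\le\alpha\le2$. For every nonempty $A\subset R^n$, both $1+M(A)$ and $1+T(A)$ are within a factor $K_\alpha$ of

$$\begin{cases}1+\inf_{r>0}\{\lambda r+\ln N(A,r)\},&\text{for }\alpha=1\\ \inf_{k\ge0}\{2^k+\lambda^{1/\alpha}\gamma_{\beta,k}(A)\},&\text{for }1<\alpha\le2.\end{cases} \tag{14}$$

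*Proof:* By scaling we may take $\lambda=1$, and by Theorem 1 it is enough to compare (14) with $1+\Gamma$.

For $\alpha=1$ only $D_0$ matters in (6). A uniform code on a cover gives one direction. Conversely, if $D_0\le S$ on $A$, then the balls of radius $S$ around at most $e^S$ codewords cover $A$.

Let $\alpha>1$. Any numbers $d_i\ge0$ satisfy

$$\sum_{j\ge0}2^{-j}\min_{i\ge k}\{2^i+(2^jd_i)^\alpha\}\le4\cdot2^k+8\sum_{i\ge k}2^{i/\beta}d_i. \tag{15}$$

To see this, assume the right-hand side finite, and let $i(j)$ be the least $i\ge k$ with $(2^jd_i)^\alpha\le2^i$. The $j$th minimum is at most $2\cdot2^{i(j)}$. The indices with $i(j)=k$ contribute at most $4\cdot2^k$. Those with $i(j)=i+1>k$ satisfy $2^{-j}<2^{-i/\alpha}d_i$ and contribute at most $8\cdot2^{i/\beta}d_i$.

Given sets $S_i$, assign the length $2^{i+1}$ to the points of $S_i$. This is a code, since $\sum_{i\ge0}(2/e^2)^{2^i}<1$. Using it at every resolution, we get from (15) that $\Gamma\le K(2^k+\gamma_{\beta,k})$.

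Conversely, take codes for which the sum in (6) is at most $S-1$ on $A$. Put $m_j(a)=j+1+\sum_{i\le j}D_i(a)$, so that $m_0(a)\le S$ and $\sum_j2^{-j}m_j(a)\le KS$. Choose $k$ with $S\le2^k<2S$. For $i\ge k$, let $S_{i+1}$ consist of the points $b$ such that $\ell_j(b)+j+1\le2^i$ for some $j$. There are at most $e^{2^i}\le2^{2^{i+1}}$ of them.

Fix $a$, and let $j(i)$ be the largest $j$ with $m_j(a)\le2^i$. The codeword attaining $D_{j(i)}(a)$ belongs to $S_{i+1}$ and is within $K_\alpha2^{i/\alpha-j(i)}$ of $a$. Since $2^i<m_{j(i)+1}(a)$,

$$\sum_{i\ge k}2^{(i+1)/\beta}\operatorname{dist}(a,S_{i+1})\le K_\alpha\sum_{i\ge k}2^{i-j(i)}\le K_\alpha\sum_{j\ge0}2^{-j}m_{j+1}(a)\le K_\alpha S.$$

Hence $2^{k+1}+\gamma_{\beta,k+1}(A)\le K_\alpha S$. □

In Hilbert space, passing to the convex hull increases $\gamma_2$ by at most a constant factor. Talagrand has asked about such inequalities in uniformly smooth spaces [14, Ch. 2]. Theorem 3 gives one for $\ell_\alpha$.

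*Theorem 4:* For $1<\alpha\le2$, $\beta=\alpha/(\alpha-1)$, and every nonempty $A\subset R^n$ with the $\ell_\alpha$ distance,

$$\gamma_\beta(\operatorname{conv}A)\le K_\alpha\gamma_\beta(A).$$

*Proof:* By scaling, it suffices to bound the left-hand side by $K_\alpha$ when $\gamma_\beta(A)<1$. Take $\lambda=1$ and sets $S_i$ witnessing this inequality, with $S_0=\{b_0\}$. Let $\ell_0$ have the single codeword $b_0$, of length zero, and build the other codes from the $S_i$ as above. By (15), the sum in (6) is at most $K$.

Then (11) holds for all $a\in A$ with the same $b_0$, $r$, and $u$. It is affine in $a$, so it holds on the convex hull. Therefore $T(\operatorname{conv}A)\le K$, and Theorem 3 gives a $k$ with $2^k+\gamma_{\beta,k}(\operatorname{conv}A)\le K_\alpha$. The hull lies within distance 1 of $b_0$, and we use $\{b_0\}$ at the levels $i<\max(k,1)$. □

*Example:* Fix λ and $1\le\alpha\le2$. Let $A$ consist of the vectors $(f(t/n))_{t\le n}$, where $f\colon[0,1]\to[-1,1]$ has Lipschitz constant at most 1. This class has ε-covers in the maximum norm with at most $e^{K/\epsilon}$ elements.

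It follows that $\gamma_{\beta,k}(A)=O(n^{1/\alpha}2^{-k/\alpha})$ for $\alpha>1$, and that $\ln N(A,r)\le Kn/r$ for $\alpha=1$. In both cases Theorem 3 gives $T(A)=O(n^{1/(1+\alpha)})$. In the other direction, $k\le n/4$ disjoint tents of width $1/k$ and slope 1 have losses of order $nk^{-1-\alpha}$ each. By (13)

$$M(A)\asymp T(A)\asymp n^{1/(1+\alpha)}. \tag{16}$$

To bound $C$, let $Y_t$ be independent with density $e^{-\rho}/Z$. Take one piece $B$ of an ε-cover, $\epsilon\le1$, translated so that its center is 0. Then $C(B)=E\exp\sup_{a\in B}X_a$, where $X_a=\rho(Y)-\rho(Y-a)$ has nonpositive mean. Since $\rho'(|Y_t|+1)$ is sub-Gaussian, the centered process has sub-Gaussian increments in the Euclidean metric. Dudley's bound with its tail estimate [14, Ch. 2] gives $\ln C(B)=O(\sqrt{n\epsilon}+n\epsilon^2)$. Summing $C(B)$ over the pieces and taking $\epsilon=n^{-1/3}$, we get

$$\ln C(A)=O(n^{1/3})$$

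which is of smaller order than (16) for every $\alpha<2$.

## Appendix A
## Lower Bound for $M(A)$

We lift the class to a Euclidean space with one copy of each component for every scale of the loss. There we split it into a part of small Gaussian width and a part of small weighted $\ell_1$ norm.

Given finitely many pairs of positive numbers $(\mu_l,s_l)$, put

$$\tilde\rho(x)=\sum_l\mu_lH_{s_l}(x),\qquad \tilde\chi(x)=x\tilde\rho'(x)-\tilde\rho(x)=\tfrac12\sum_l\mu_l\min(x^2,s_l^2).$$

Let $\mathcal H$ be the space of arrays $z=(z_{tl})$ with inner product $(z,z')=\sum_{t,l}\mu_lz_{tl}z'_{tl}$ and norm $\|z\|$. Let $G$ be a standard normal vector in $\mathcal H$. Write $W(z)=\sum_{t,l}\mu_ls_l|z_{tl}|$, and lift $a\in R^n$ to $\bar a_{tl}=a_t$.

A *splitting of size $V$* of a finite set $F\subset R^n$ is a family $z_a\in\mathcal H$, $a\in F$, such that

$$E\max_a(G,z_a)\le V,\qquad\max_aW(\bar a-z_a)\le V.$$

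Its existence is unaffected by translating $F$.

We use the majorizing measure theorem [14, Ch. 2] in the following form. For every finite set $Q$ in a Euclidean space there are sets $S_i$, $i\ge0$, with $|S_i|\le2^{2^i}$, such that the Euclidean distances $d_i(z)$ from $z$ to $S_i$ satisfy

$$\sum_i2^{i/2}d_i(z)\le K\,E\max_{z'\in Q}(G,z')\qquad\text{for all }z\in Q. \tag{17}$$

*Lemma 3:* If $F$ has a splitting of size $V$, there are codes $\ell_j$ on $F$ such that for all $a\in F$

$$\sum_{j\ge1}2^{-j}\min_{b\in F}\{\ell_j(b)+\tilde\chi(2^j(a-b))\}\le K(1+V).$$

*Proof:* Apply (17) to $\{z_a\}$. The function $\Delta_j(z)=\sum_{t,l}\mu_l\min(4^jz_{tl}^2,s_l^2)$ satisfies $\Delta_j(z+z')\le2\Delta_j(z)+2\Delta_j(z')$. For each $z\in S_i$, choose $b\in F$ minimizing $\Delta_j(\bar b-z)$, and give it the length $2^{i+1}$ in $\ell_j$. For this $b$ and every $a\in F$

$$\tilde\chi(2^j(a-b))=\tfrac12\Delta_j(\bar a-\bar b)\le2\Delta_j(\bar a-z)\le4\Delta_j(\bar a-z_a)+4^{j+1}\|z_a-z\|^2.$$

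The $j$th minimum is therefore at most

$$4\Delta_j(\bar a-z_a)+4\min_i\{2^i+4^jd_i(z_a)^2\}.$$

Since $\sum_j2^{-j}\min(4^jx^2,s^2)\le4s|x|$, the first terms contribute at most $16V$. The second terms contribute at most $K(1+V)$, by (17) and the numerical inequality (15) with $\alpha=2$ and $k=0$. □

*Lemma 4:* Let $V\ge1$. Suppose that $A$ is a union of at most $e^V$ pieces, each with a center $c$ such that $\rho(a-c)\le V$ on the piece. Suppose also that, for every finite subset $F$ of a piece and every nonempty finite $X\subset(0,\infty)$, there are pairs $(\mu_l,s_l)$ for which $\chi\le\tilde\chi$ on $X$ and $F$ has a splitting of size $V$. Then $\Gamma(A)\le KV$.

*Proof:* A uniform code on the centers gives $D_0\le2V$. The set $A$ is bounded, so uniform codes on grids of mesh $2^{-j}$ give $D_j=O(j)$ uniformly on $A$, with a constant depending on $A$, $n$, and ρ. We use these codes for $j>J$, with $J$ so large that their total contribution is at most 1.

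In each piece choose a finite $F$ such that every $a$ in the piece has an $a'\in F$ with $\chi(2^J(a-a'))\le1$. Let $X$ contain all the nonzero numbers $2^j|b_t-b'_t|$ with $b,b'\in F$ and $j\le J$. Take the codes $\ell_j$ of Lemma 3, lengthen them by $V$, and merge them over the pieces. For $1\le j\le J$ and $b\in F$, Lemma 1 gives

$$D_j(a)\le V+2+\ell_j(b)+2\tilde\chi(2^j(a'-b))$$

and the claim follows. □

For each $X$ there is a natural choice of pairs. Let $\tilde\rho'$ interpolate $\rho'$ linearly between the nodes $\{0\}\cup X$, and let it be constant beyond $\max X$. It is concave and nondecreasing, so it has the form $\sum_l\mu_l\min(x,s_l)$. It lies below $\rho'$ and agrees with it on $X$. Hence

$$\tilde\rho\le\rho,\qquad\tilde\chi\ge\chi\ \text{on }X,\qquad\sum_l\mu_ls_l=\rho'(\max X),\qquad\sum_l\mu_l\le\kappa. \tag{18}$$

*Proof of the first inequality in (7):* Let $R=1+M(A)<\infty$, and choose a prior π such that

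$$\int e^{-\rho(y-b)}\pi(db)\ge e^{-R-\rho(y-a)}\qquad\text{for all }y\in R^n,\ a\in A. \tag{19}$$

With $y=a$, this shows that $\{b\colon\rho(a-b)\le2R\}$ has mass at least $e^{-R}-e^{-2R}\ge e^{-2R}$. By Lemma 1, these sets are disjoint for points with $\rho(a-a')>8R$. A maximal family of such points divides $A$ into at most $e^{2R}$ pieces on which $\rho(a-c)\le8R$.

Fix a finite subset $F$ of a piece and a set $X$, and take the pairs of (18). Translate so that $c=0$. By Lemma 4, it remains to find a splitting of $F$ of size $KR$. Consider

$$V^*=\inf_{(z_a)}E\max_{a\in F}\{(G,z_a)+W(\bar a-z_a)\}. \tag{20}$$

Since $W\ge0$ and $EG=0$, there is a splitting of size $V^*+1$. We show that $V^*\le272R$.

The expected maximum in (20) is a maximum over randomized rules that select $\theta\in F$ from $G$. These rules form a weak-star compact convex set. The objective is affine and continuous in the rule, and convex and continuous in $(z_a)$. By the minimax theorem [12], there is a rule for which, with $\Psi=E[G\mid\theta]$,

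$$V^*=\inf_{(z_a)}E\{(\Psi,z_\theta)+W(\bar\theta-z_\theta)\}.$$

As $V^*\ge0$, we must have $|\Psi_{tl}|\le s_l$ almost surely, for otherwise the infimum would be $-\infty$. Put $u_t=\frac18\sum_l\mu_l\Psi_{tl}$. The choice $z_a=\bar a$ gives

$$V^*\le8E\langle u,\theta\rangle. \tag{21}$$

For $b\in R^n$, let $z_{tl}$ be $b_t$ truncated to $[-s_l,s_l]$. Then $8\langle u,b\rangle\le(\Psi,z)+W(\bar b-z)$, and Jensen's inequality gives

$$Ee^{8\langle u,b\rangle}\le e^{\|z\|^2/2+W(\bar b-z)}=e^{\tilde\rho(b)}\le e^{\rho(b)}. \tag{22}$$

We now turn $u$ into data. By (18), $|u_t|\le\rho'(\max X)$, so $u_t$ is a subgradient of ρ at some point $\eta_t$ determined by θ. Let $\xi_t$ be independent fair bits, independent of θ, and put $y_t=\xi_t\eta_t$. Then $\xi_tu_t$ is a subgradient at $y_t$. The zeroed components sit where the curvature of the loss is largest, and we claim that

$$Ee^{\rho(y)-\rho(y-b)}\le1\qquad\text{for every }b\in R^n. \tag{23}$$

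Write $r_t=\rho(b_t)$. By (5), the $t$th factor of the exponential in (23) is at most

$$e^{\xi_tu_tb_t-(1-\xi_t)r_t}\quad\text{if }r_t\le1,\qquad\qquad(1+e^{2u_tb_t})e^{-r_t}\quad\text{if }r_t>1.$$

Expand the product, and apply (22) to each term with the bits fixed, using $\rho(b_t/8)\le\rho(b_t/4)\le r_t/4$. After averaging over the bits we obtain the bound

$$\prod_{r_t\le1}\frac{e^{r_t/4}+e^{-r_t}}2\ \prod_{r_t>1}(1+e^{r_t/4})e^{-r_t}.$$

A factor of the first kind is convex in $r_t$ and at most 1 at both ends of $[0,1]$. A factor of the second kind is decreasing in $r_t$ and less than 1 at $r_t=1$. This proves (23).

Apply (19) with $a=\theta$. By Jensen's inequality and (23)

$$E[\rho(y)-\rho(y-\theta)]\le R+\ln\int Ee^{\rho(y)-\rho(y-b)}\pi(db)\le R.$$

By (5), the left-hand side is at least $\frac12E\langle u,\theta\rangle-16R$. With (21) we get $V^*\le272R$. □

## Appendix B

We prove (12) by checking the conditions of Lemma 4 with $V=K_\rho R$, where now $R=1+\ln C(A)<\infty$. Theorem 1 then completes the proof.

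The splitting will come from the theorem of Bednorz and Latała [1]. It states that if $Q\subset R^m$ is finite, $\sigma_i$ are independent fair signs, and $w=E\max_{q\in Q}\langle\sigma,q\rangle$, then each $q\in Q$ can be written as $q'+q''$ so that

$$\max_q\|q'\|_1\le Kw,\qquad E\max_q\langle g,q''\rangle\le Kw \tag{24}$$

where $g$ is standard normal. Related results for variables with log-concave tails are in [4].

Let $Y_t$ be independent with density $p=e^{-\rho}/Z$, and put $U_t=\rho'(Y_t)$. We first show that for some $c_\rho>0$

$$\phi(d):=-\ln\int\sqrt{p(y)p(y-d)}\,dy\ge c_\rho\,\rho(d). \tag{25}$$

The function φ is continuous, and positive for $d\ne0$. The total variation distance between the two densities is $P(|Y_1|\le|d|/2)$, and φ is at least half its square. Since $\rho(d)\le\kappa d^2/2$, this gives (25) near zero. For large $|d|$, the inequality $\rho(y)+\rho(y-d)\ge\rho(d)/2$ gives $\phi(d)\ge\rho(d)/8-K_\rho$. Thus (25) holds.

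Suppose $A$ contained $N=\lceil e^R\rceil$ points with $\rho(a-a')>2R/c_\rho$ for all pairs. Their densities satisfy $\max_ip_i\ge\sum_ip_i-\sum_{i<j}\sqrt{p_ip_j}$, so that

$$C(A)\ge N-\tfrac12N^2e^{-2R}>N/2>C(A)$$

which is impossible. Hence $A$ is a union of at most $e^R$ pieces on which $\rho(a-c)\le2R/c_\rho$.

Let $F$ be a finite subset of a piece, translated so that $c=0$. We have $C(A)\ge E\exp\max_{a\in F}\{\rho(Y)-\rho(Y-a)\}$. Jensen's inequality and (5) give

$$E\max_{a\in F}\langle U,a\rangle\le K_\rho R. \tag{26}$$

Given $X$, take the pairs of (18), with $s_l$ increasing. Let $f$ be the nonincreasing step function on $[0,\infty)$ that takes the values $1/s_l$ on consecutive intervals of lengths $\mu_ls_l^2$ and vanishes afterward. Then

$$2\tilde\chi(x)=\int\min(f^2x^2,1),\qquad\tilde\rho(x)=\int H_1(fx),\qquad\int f^2\le\kappa.$$

Put $c_0=\sqrt\kappa$, and put $c_i=f(i)$ for the finitely many integers $i\ge1$ with $f(i)>0$. Comparing the integrals with sums, we get

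$$\tilde\chi(x)\le\tfrac12\sum_{i\ge0}\min(c_i^2x^2,1),\qquad\sum_{i\ge1}H_1(c_ix)\le\rho(x). \tag{27}$$

Let $B_t=\sum_{i\ge1}c_i\sigma_{ti}$, with independent fair signs $\sigma_{ti}$. Since $\ln\cosh\le H_1$, (27) gives $Ee^{xB_t}\le e^{\rho(x)}$. For $x\ge Z$ it follows that

$$P(|B_t|>5\rho'(x))\le2e^{-4\rho(x)}\le\frac{2x}Ze^{-\rho(2x)}\le P(|Y_t|>x).$$

By quantile coupling, $|B_t|$ is stochastically at most $5|U_t|+5\rho'(Z)$.

The function $x\mapsto E\max_{a\in F}\sum_t\sigma_tx_ta_t$ is sublinear and even in each component, and so it is nondecreasing in each $|x_t|$. By Jensen's inequality, its value at $(1,\ldots,1)$ is at most $E\max_{a\in F}\langle U,a\rangle/E|U_1|$. These facts and (26) give

$$E\max_{a\in F}\sum_t\sum_{i\ge0}\sigma_{ti}c_ia_t\le\Big(5+\frac{5\rho'(Z)+\sqrt\kappa}{E|U_1|}\Big)E\max_{a\in F}\langle U,a\rangle\le K_\rho R.$$

Apply (24) to the arrays $q_a=(c_ia_t)_{t,i}$, and take the new pairs $\mu_i=c_i^2$, $s_i=1/c_i$. By (18) and (27), their function $\tilde\chi$ is at least χ on $X$. The arrays $z_a=(q''_{a,ti}/c_i)$ have the same Gaussian width in $\mathcal H$ as the $q''_a$, and $W(\bar a-z_a)=\|q'_a\|_1$. They form a splitting of size $K_\rho R$, as required. □

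## References

[1] W. Bednorz and R. Latała, "On the boundedness of Bernoulli processes," *Ann. Math.*, vol. 180, pp. 1167–1203, 2014.

[2] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors," *Machine Learning*, vol. 43, pp. 247–264, 2001.

[3] Y. Chu and M. Raginsky, "Majorizing measures, codes, and information," in *Proc. IEEE Int. Symp. Information Theory*, 2023.

[4] X. Hu, H. Wang, and X. Wu, "Majorizing measures for canonical processes with log-concave tails," arXiv:2609.13959, 2026.

[5] J. Liu and I. Zadik, "A Bayesian proof of the Bernoulli theorem," arXiv:2608.11031, 2026.

[6] K. Miyaguchi and K. Yamanishi, "Adaptive minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope complexity," in *Proc. 22nd Int. Conf. Artificial Intelligence and Statistics*, 2019.

[7] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

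[8] M. Opper and D. Haussler, "Worst case prediction over sequences under log loss," in *The Mathematics of Information Coding, Extraction and Distribution*. New York: Springer-Verlag, 1999.

[9] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, pp. 1026–1043, 2015.

[10] J. Rissanen, "Complexity of simple nonlogarithmic loss functions," *IEEE Trans. Inform. Theory*, vol. 49, pp. 476–484, Feb. 2003.

[11] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inform. Transm.*, vol. 23, no. 3, 1987.

[12] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

[13] J. Takeuchi and A. R. Barron, "Asymptotically minimax regret by Bayes mixtures," arXiv:2406.17929, 2024.

[14] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed. Cham, Switzerland: Springer, 2021.

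[15] V. G. Vovk, "Aggregating strategies," in *Proc. 3rd Annu. Workshop on Computational Learning Theory*, 1990, pp. 371–386.

[16] K. Yamanishi, "A decision-theoretic extension of stochastic complexity and its applications to learning," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1424–1439, July 1998.
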